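# One Weak Model Can Grok for Every Narrow-Embedding Network: Near-Optimal Embedding Transfer in One-Pass Multi-Index Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

GrokTransfer (Xu et al., 2025) shortens the wait for generalization by letting a small model learn the input embedding of a large one. Could the large model have found something better alone? We prove that essentially nothing need be lost in one-pass training on multi-index classification tasks. These tasks have fixed latent dimension, Gaussian noise in the other directions of $\mathbb R^d$, and a smooth likelihood ratio bounded above and below.

For each $\varepsilon>0$ we construct one weak model of constant width that knows neither the task nor the target. From $O(nd^\varepsilon)$ samples, it learns an embedding that supports, up to $o(1)$, the test accuracy of every network trained by SGD on $n=\mathrm{poly}(d)$ fresh samples whose linear embedding has width at most $d^\delta$, for a small $\delta>0$. The layers above that embedding, the loss and the step sizes are arbitrary.

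The proof identifies one obstruction that stops every such network, and shows that nothing else stops the weak model. As a consequence, each learnable latent dimension of each such task has an exact, rational sample exponent. For noisy Gaussian $k$-parity it is $k-1$. For an explicit two-dimensional task it is $7/3$.

## 1 Introduction

Neural networks often stay near chance level for a long time and then generalize abruptly. With a fixed training set this is called grokking (Power et al., 2022). A similar plateau occurs when every step uses a fresh sample (Barak et al., 2022). This paper concerns that one-pass form of the delay.

Xu et al. (2025) observed that the delay depends heavily on the input embedding. Their method, GrokTransfer, trains a weak model first and passes its embedding to the target model. On XOR cluster data they prove that the target then generalizes in one step, assuming that the weak embedding has the form seen in experiments. They leave more complex tasks open.

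On a complex task there is a reason to doubt the method. The embedding is trained by gradients from the layers above it, and stronger layers might send better gradients. A large model might then find features that no weak model finds in comparable time. We therefore ask:

> *Is there one weak model that learns, on every task, as good an embedding as any target model would learn for itself?*

We show that there is, for the tasks and the narrow-embedding targets defined in Section 2, at the cost of a factor $d^\varepsilon$ in samples. Our contributions in this setting are the following.

- We construct a weak model of constant width whose embedding is as useful as that of every target, task by task (Theorem 2.1). After transfer, one gradient step on a number of samples independent of $d$ suffices.
- We characterize how long features take to emerge through a matrix inequality, which we call a *barrier*. No target crosses a barrier, whatever its upper layers compute (Proposition 3.3). The weak model advances until it meets one (Proposition 3.2). Neither result uses a hardness conjecture or a statistical-query model.
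- We show that every task has a staircase of exact sample exponents, all rational when finite (Theorem 4.1). We compute them for parity and for a family with arbitrarily large denominators (Corollary 4.2).

### 1.1 Related Work

**Weak-to-strong transfer.** Burns et al. (2023) transfer labels from a weak model, whereas Xu et al. (2025) transfer its embedding. Jia (2026) experiments with transferring other components. Our comparison is with everything the target could have learned on its own.

**Feature learning in index models.** One-pass SGD on a single neuron needs about $d^{k-1}$ samples at information exponent $k\ge2$ (Ben Arous et al., 2021). Abbe et al. (2023) introduced the leap as a multi-index analogue. Smoothing and partial traces reach about $d^{k/2}$ for single-index models (Damian et al., 2023; 2024), and Joshi et al. (2025) showed that this gain comes from the input norm. For multi-index models, tensor methods match low-degree and statistical-query lower bounds (Damian et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026), but they do not work through a narrow embedding.

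We take the use of partial traces and of the norm from this literature. Our weak model also borrows large-batch steps (Dandi et al., 2023), random nonlinearities for unknown links (Joshi et al., 2025) and cascaded growth (Fahlman and Lebiere, 1990).

**Limits of gradient methods.** The closest lower bound is that of Barzilai and Shamir (2026), for SGD on networks with a linear first layer. It assumes bounds on the gradients, the step size and a gradient condition number, and it needs a population-gradient estimate for the loss in use. Ours needs none of these and is matched on every task in our class, although their general theorem allows more input distributions.

Dudeja and Hsu (2024) prove memory–sample trade-offs for tensor problems, including a parity-like problem at small signal-to-noise ratio. Overlap recursions for optimal learning rules appear in Kinouchi and Caticha (1992). For linearly many samples and boundedly many full-batch steps, they appear in Celentano et al. (2020) and Troiani et al. (2024). Barriers play the role of their fixed points at polynomial sample sizes.

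### 1.2 Notation

We write $P_V$ for the orthogonal projection onto $V$, $\preceq$ for the semidefinite order, and $M[v]=v^\top Mv$. For a symmetric $k$-tensor $T$, $\operatorname{Tr}T$ contracts two indices, $T\cdot v$ contracts one index with $v$, and $|T|_Q^2=\langle T,Q^{\otimes k}T\rangle$. The Hermite tensors $H_k$ are normalized so that $\mathbb E\langle T,H_k(s)\rangle^2=\|T\|^2$ for standard Gaussian $s$.

The parameters $r,|\mathcal Y|,\beta,\kappa\ge1$ and $\varepsilon\in(0,1)$ are constants. Asymptotics are as $d\to\infty$. Outside Section 4 they are uniform over tasks and targets. We set $K=\lceil\log^2d\rceil$.

## 2 A Universal Weak Model

### 2.1 The Setup of Multi-Index Tasks

Let $\mathcal Y$ be a finite label set. Under the reference law $P_0$, the input $x\sim N(0,I_d)$ and the label $y\sim\mathrm{Unif}(\mathcal Y)$ are independent. Norms and inner products of functions are taken in $L^2(P_0)$.

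A *task* is a law $P$ with density $L(\Theta^\top x,y)$ relative to $P_0$, where $\Theta\in\mathbb R^{d\times r}$ has orthonormal columns. Write $L(s,y)=\sum_k\langle T_k(y),H_k(s)\rangle$. We assume:

**(A1)** $1/\beta\le L\le\beta$.

**(A2)** $\mathbb E_y\|T_k(y)\|^2\le\beta e^{-k/\beta}$ for all $k$.

Both assumptions follow from a small constant amount of noise. Start from any task with bounded density and replace $x$ by $\sqrt{1-\sigma^2}\,x+\sigma g$, with $g$ an independent standard Gaussian. This gives (A2). Then replace the example by a draw from $P_0$ with probability $\sigma$. This gives (A1), and for Gaussian inputs it is ordinary label noise. The class thus contains noisy versions of every classifier of $r$ Gaussian projections, and of XOR clusters in Gaussian noise. The function $L$ may depend on $d$.

The *overlap* of a subspace $V\subset\mathbb R^d$ is the $r\times r$ matrix $Q(V)=\Theta^\top P_V\Theta$.

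### 2.2 The Target Models

A *target of width $m$* has an embedding matrix $U_t\in\mathbb R^{d\times m}$ and a *head*, which stands for everything else. The law of $U_0$ is invariant under rotations of $\mathbb R^d$, as for Gaussian initialization, and $U_0$ is independent of the head's random seed.

At step $t$ a fresh example $(x_t,y_t)\sim P$ arrives. The head sees $U_t^\top x_t$, $\|x_t\|$, $y_t$ and $U_t^\top U_t$. It chooses $C_t\in\mathbb R^{m\times m}$ and $g_t\in\mathbb R^m$ as arbitrary measurable functions of its seed and everything it has seen. Then
$$U_{t+1}=U_tC_t+x_tg_t^\top .$$
The classifier at time $t$ is any function $h_t(U_t^\top x,\|x\|)$ chosen by the head. We denote its test error by $\mathrm{err}_t$.

This covers SGD on any network with a linear first layer of width $m$, with any loss, step sizes and weight decay. Momentum and minibatches only need extra columns as buffers. The head may have any size, use any optimizer and know $L$. A factorized embedding $A\cdot B$ is covered by placing $B$ in the head, so that $m$ is the inner dimension.

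### 2.3 The Weak Model and the Main Result

Let $V$ be a subspace with orthonormal frame $F$. The *view* of an example through $V$ is
$$o=(z,u,y),\qquad z=F^\top x,\quad u=\|P_{V^\perp}x\|^2 .$$
Let $\mathcal P$ be the space of functions of $o$ that are polynomials of degree at most $K$ in $x$. The weak model has two parameters, a number of rounds $R$ and a batch size $b$.

1. **Initialize.** Let $V_0$ be the span of $r$ independent standard Gaussian vectors.
2. **Grow.** For $j=0,\dots,R-1$, use the view through $V_j$ and draw independent standard Gaussian elements $g_1,\dots,g_r$ of $\mathcal P$. Form $r$ gated neurons, with logits $f_y(x)=\sum_i g_i(z,u,y)\langle w_i,x\rangle$. Take one gradient step from $w_i=0$ on the loss $-f_y(x)$ with $b$ fresh examples:
$$w_i=\frac1b\sum_{t=1}^b g_i(o_t)\,x_t,\qquad V_{j+1}=V_j+\mathrm{span}(w_1,\dots,w_r).$$
3. **Transfer.** Output an orthonormal frame $F_{\rm w}$ of $V_R$.

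For constant $R$, the width is at most $r(R+1)$ and each example costs $O(d)$ operations. The weak model itself belongs to the class of Section 2.2.

**Theorem 2.1.** *There are $R=R(r,\kappa,\varepsilon)$ and $\delta>0$ with the following property. Take any task satisfying (A1)–(A2), any $n\le d^\kappa$, and any target of width $m\le d^\delta$. Run the weak model independently with $b=\lceil nd^\varepsilon\rceil$. With probability $1-o(1)$:*

1. *Some classifier that reads only $F_{\rm w}^\top x$ has test error at most $\min_{t\le n}\mathrm{err}_t+o(1)$.*
2. *If the target's classifiers ignore $\|x\|$, then for every $t\le n$ there are a matrix $B$ and a bias $c$ such that $x\mapsto h_t((F_{\rm w}B)^\top x+c)$ has test error at most $\mathrm{err}_t+o(1)$.*

*Moreover, for each $\alpha>0$ there are $k_0,n_0$, independent of $d$, such that the following holds. Train a linear readout on the Hermite polynomials of $F_{\rm w}^\top x$ of degree at most $k_0$, by one gradient step from zero on the loss $-f_y(x)$ with $n_0$ fresh examples. With probability at least $1-\alpha-o(1)$, its test error is at most $\min_{t\le n}\mathrm{err}_t+\alpha$.*

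Part 2 says that the target's own head works on a linear map of the weak embedding, which is the GrokTransfer parametrization with a bias. The weak model costs $O(nd^{1+\varepsilon})$ operations in total, however expensive that head is.

## 3 Barriers to Feature Learning

### 3.1 The Signal Matrix

For $f(s,y)=\sum_k\langle T_k(y),H_k(s)\rangle$ and $0\preceq Q\preceq I$, define
$$\mathcal N_Q(f)=\sum_{k}\sum_{j\le k/2}d^{-j}\,\mathbb E_y\,|\operatorname{Tr}^jT_k(y)|_Q^2 .$$
The *signal matrix* $J(Q)$ is given by $J(Q)[v]=\mathcal N_Q(\partial_vL)$. It measures the squared gradient signal in the latent direction $v$ that is available at overlap $Q$. The terms with $j=0$ come from the embedded input. The terms with $j\ge1$ come from the input norm.

**Definition 3.1.** An *$N$-barrier* is a pair $(W,S)$. Here $W\subset\mathbb R^r$ is a subspace, $S$ is a symmetric matrix that vanishes on $W$ and has eigenvalues in $[1/d,1]$ on $W^\perp$, and
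$$N\cdot J(P_W+S)[v]\le d\cdot S[v]\qquad\text{for all }v\in W^\perp .$$

Informally, a learner that knows $W$ and has overlap $S$ with the remaining directions cannot even reproduce $S$ from the signal in $N$ samples. An $N$-barrier is also an $N'$-barrier for every $N'\le N$.

### 3.2 Analysis of the Weak Model

**Proposition 3.2.** *Assume (A1)–(A2). Let $b\le d^\kappa$ and $R=\lceil2r(\kappa+4)/\varepsilon\rceil$. With probability $1-o(1)$ there are a round $j<R$ and a $bd^{-\varepsilon}$-barrier $(W,S)$ such that $W$ is spanned by the eigenvectors of $Q(V_j)$ with eigenvalue at least $1-1/K$.*

The best gate depends on the task and on the current overlap, and both are unknown. However, the signal collected by a Gaussian gate is a Gaussian vector with covariance comparable to $J(Q)$. So $r$ random gates collect the available signal in all directions at once, up to logarithmic factors. A determinant argument then bounds the number of rounds in which the embedding can improve substantially.

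### 3.3 Analysis of the Target Model

**Proposition 3.3.** *Assume (A1)–(A2). There is $\delta>0$ such that the following holds for every $N$-barrier $(W,S)$ with $N\le d^\kappa$ and every target of width $m\le d^\delta$. With probability $1-o(1)$, for all $t\le Nd^{-\varepsilon}$,*
$$\mathrm{span}(U_t)\subset\Theta W\oplus\mathrm{span}(F_t),$$
*where $F_t$ is an orthonormal $m$-frame orthogonal to $\Theta W$ and $\|F_t^\top\Theta\|=o(1)$.*

The difficulty is feedback. A head that could detect lucky fluctuations of its embedding could keep them and discard the others. The head may learn a great deal about its overlap, so we cannot treat its observations as pure noise.

We instead build a prediction of the overlap from the head's own observations. The barrier inequality and the symmetry of second derivatives show that errors in this prediction are not amplified. The remaining fluctuations are too small for the head to detect.

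## 4 Case Studies: Exact Grokking Exponents

Now fix $L$ independently of $d$. For $1\le i\le r$, let
$$N_i(d)=\sup\{N:\text{there is an }N\text{-barrier with }\dim W<i\}.$$
Write $\lambda_i(V)$ for the $i$-th largest eigenvalue of $Q(V)$.

**Theorem 4.1.** *For every fixed $L$ satisfying (A1)–(A2), there are $1\le\gamma_1\le\dots\le\gamma_r$ in $\mathbb Q\cup\{\infty\}$ such that $N_i(d)\asymp d^{\gamma_i}$. Here $\gamma_i=\infty$ means that $N_i(d)=\infty$ for large $d$. Moreover:*

1. *If $\gamma<\gamma_i$, every target of width $d^{o(1)}$ has $\max_{t\le d^\gamma}\lambda_i(\mathrm{span}\,U_t)=o(1)$ with probability $1-o(1)$.*
2. *If $\gamma>\gamma_i$, the weak model with $b=\lfloor d^\gamma\rfloor$ and a large enough constant $R$ has $\lambda_i(V_R)=1-o(1)$ with probability $1-o(1)$.*

**Corollary 4.2.** *Let $\mathcal Y=\{\pm1\}$.*

**(a) Parity.** *Let $r=k\ge2$ and $L=1+y\prod_{i\le k}\psi(s_i)$. Suppose that $\psi$ is odd, $\sup|\psi|<1$, $\mathbb E[s\psi(s)]\ne0$, and the Hermite coefficients of $\psi$ decay exponentially. Then every $\gamma_i$ equals $k-1$.*

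**(b) Fractional exponents.** *Let $r=2$, and let $a,j$ be positive integers with $a$ odd and $j\le a\le2j$. For small $c>0$, let*
$$L=1+cy\Big(\mathrm{Re}(s_1+\mathrm is_2)^{a+1}e^{-|s|^2/2}+\mathrm{He}_{2j+1}(\sqrt2s_1)\,e^{-s_1^2/2}\Big).$$
*Then $\gamma_1=\gamma_2=j+1-j/a$.*

*In both cases, with probability $1-o(1)$, targets of width $d^{o(1)}$ have test error $1/2-o(1)$ below the exponent. Above it, the weak embedding supports the Bayes error up to $o(1)$.*

Part (a) includes $y=\mathrm{sign}(s_1\cdots s_k)$ with input and label noise. Tensor methods learn this task from about $d^{k/2}$ samples (Damian et al., 2025). For $k\ge3$, no choice of upper layers or loss gives one-pass SGD that rate through a narrow embedding.

In part (b), $(a,j)=(3,2)$ gives $7/3$. The lowest informative Hermite degree is $4$, for which the usual rates would be $d^2$ and $d^3$. Here the odd term raises the overlap to $d^{-2/3}$, and the even term then takes over.

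## 5 Conclusion

In one-pass training on smooth, noisy multi-index tasks, the time needed to find features is determined by the task, up to a factor $d^\varepsilon$, as long as the embedding is narrow. One weak model attains that time. This justifies leaving the plateau to a weak model well beyond the XOR example.

The result has limits. Our weak model is purpose-built, and we do not show that the small ReLU networks of Xu et al. (2025) are universal. The target class excludes wide embeddings, repeated epochs, and coordinatewise optimizers such as Adam on the embedding itself. Some restriction on width is unavoidable, since at $m=d$ the head sees the whole input and has unlimited computation. Extensions to repeated epochs, where memorization enters, and to token tasks such as modular arithmetic are natural next questions.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
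- B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS, 2022.
- D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- C. Burns et al. Weak-to-strong generalization. arXiv:2312.09390, 2023.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
- A. Damian, E. Nichani, R. Ge, J. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.
- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
- A. Damian, J. Lee, J. Bruna. The generative leap. Preprint, 2025.
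- Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. Preprint, 2023.
- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. Annals of Statistics, 2024.
- S. Fahlman, C. Lebiere. The cascade-correlation learning architecture. NeurIPS, 1990.
- Z. Jia. Beyond embedding transfer. arXiv:2609.18078, 2026.
- N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.
- O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. J. Phys. A, 1992.
- H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. Preprint, 2026.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking. arXiv:2201.02177, 2022.
- E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480, 2024.
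- L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bull. AMS, 1986.
- Z. Xu, Z. Ni, Y. Wang, W. Hu. Let me grok for you: accelerating grokking via embedding transfer from a weaker model. ICLR, 2025.

## A Appendix: Proofs

**Additional notation.** Put $\vartheta=d^{-\kappa-2}$. The letter $\ell$ denotes a factor $(\log d)^{O(1)}$ that may grow from line to line. Let $\Pi_V=\mathbb E_{P_0}[\,\cdot\mid o]$, where $o$ is the view through $V$. This operator averages over the orthogonal group of $V^\perp$, so it maps polynomials of degree at most $K$ into $\mathcal P$. A function of $s$ is regarded as a function of $x$ through $s=\Theta^\top x$.

Let $\bar L$ be the part of $L$ of Hermite degree less than $K$. By (A2), $\|L-\bar L\|$ and $\|\nabla L-\nabla\bar L\|$ are smaller than every power of $1/d$. Since $\|\operatorname{Tr}T\|\le\sqrt r\|T\|$, we have $\mathcal N_Q(f)\le2\|f\|^2$. Hence, for unit $v$,
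$$\mathcal N_Q(\partial_v\bar L)\le J(Q)[v]\le\mathcal N_Q(\partial_v\bar L)+\vartheta. \tag{1}$$
For a polynomial $g$ of degree at most $K$ and a unit vector $w$, the Hermite recurrences give
$$\|\nabla g\|\le\sqrt K\|g\|,\qquad\|\langle w,x\rangle g\|\le2\sqrt{K+1}\,\|g\|. \tag{2}$$
Two auxiliary results, Lemmas A.1 and A.2, are proved in Section A.5.

### A.1 Proof of Proposition 3.2

Write $Q_j=Q(V_j)$ and
$$\Gamma_j=\phi(Q_j),\qquad\phi(q)=\frac{q}{1-(1-\vartheta)q}.$$
The function $\phi$ is operator monotone on $[0,1]$, and the spaces $V_j$ increase.

With probability $1-o(1)$, the initial Gaussian $d\times r$ matrix has squared operator norm at most $2d$. Its product with $\Theta^\top$ is a standard Gaussian $r\times r$ matrix, whose least squared singular value exceeds $2/\log d$ with probability $1-o(1)$. On these events,
$$\frac{I}{d\log d}\preceq Q_0\preceq\Gamma_0\preceq\dots\preceq\Gamma_R\preceq\frac I\vartheta. \tag{3}$$

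**Step 1: one round.** We show that, with probability $1-o(1)$,
$$\frac bd\,J(Q_j)\preceq\ell\,\Gamma_{j+1}. \tag{4}$$
Condition on $V=V_j$. With $\mathcal A$ as in Lemma A.2, let $a_i=\langle g_i,\mathcal A\Pi_V\nabla\bar L\rangle\in\mathbb R^r$. The $a_i$ are independent centered Gaussian vectors with covariance given by $\Sigma[v]=\|\mathcal A\Pi_V\partial_v\bar L\|^2$. Lemma A.1(a), Lemma A.2 and (1) give $J(Q_j)\preceq\ell\Sigma+2\vartheta I$ and $\|\Sigma\|=O(1)$.

The matrix $\mathbf a=[a_1,\dots,a_r]$ is distributed as $\Sigma^{1/2}$ times a standard Gaussian $r\times r$ matrix. So, with probability $1-o(1)$,
$$J(Q_j)\preceq\ell\,\mathbf a\mathbf a^\top+2\vartheta I,\qquad\|\mathbf a\|\le\ell. \tag{5}$$

By Lemma A.2, $\mathbb E_{P_0}[g_i\bar L\,P_{V^\perp}x]=P_{V^\perp}\Theta a_i$. Put $e_i=P_{V^\perp}(w_i-\Theta a_i)$ and $E=[e_1,\dots,e_r]$. The vector $e_i$ is a sampling error plus a negligible bias due to $L-\bar L$. We have $L\le\beta$ and $\mathbb E\|g_i\|^2=\dim\mathcal P\le\ell$, so (2) gives $\mathbb E\langle w,e_i\rangle^2\le\ell/b$ for every unit $w$. By Markov's inequality there is a deterministic $\sigma^2=\ell d/b$ such that, with probability $1-o(1)$,
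$$\|E\|^2\le\sigma^2,\qquad\|\Theta^\top E\|^2\le\sigma^2/d .$$

The columns of $\Theta\mathbf a+E$ lie in $V_{j+1}$, because $\Theta a_i+e_i=P_{V^\perp}w_i+P_V\Theta a_i$. Put $\tilde{\mathbf a}=\mathbf a+\Theta^\top E$. For $v,c\in\mathbb R^r$ and $w=(\Theta\mathbf a+E)c$,
$$Q_{j+1}[v]\ge2\langle\Theta v,w\rangle-\|w\|^2\ge2v^\top\tilde{\mathbf a}c-|\tilde{\mathbf a}c|^2-\sigma^2|c|^2 .$$
Maximizing over $c$ gives $Q_{j+1}\succeq X(I+X)^{-1}$, where $X=\tilde{\mathbf a}\tilde{\mathbf a}^\top/\sigma^2$. Since $\vartheta\|X\|\le1$,
$$\Gamma_{j+1}\succeq X(I+\vartheta X)^{-1}\succeq\frac X2\succeq\frac{\mathbf a\mathbf a^\top}{4\sigma^2}-\frac I{2d}.$$
By (3), both $I/d$ and $(b/d)\vartheta I$ are at most $(\log d)\Gamma_{j+1}$. Together with (5), this proves (4). As $R$ is constant, (4) holds in all rounds with probability $1-o(1)$.

**Step 2: a round with little progress.** By (3), $\det\Gamma_R/\det\Gamma_0\le d^{r(\kappa+4)}$. So some $j<R$ has $\det\Gamma_{j+1}/\det\Gamma_j\le d^{\varepsilon/2}$. All eigenvalues of $\Gamma_j^{-1/2}\Gamma_{j+1}\Gamma_j^{-1/2}$ are at least $1$, and therefore $\Gamma_{j+1}\preceq d^{\varepsilon/2}\Gamma_j$.

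Define $W$ as in the statement. Let $S$ be the restriction of $Q_j$ to $W^\perp$, with eigenvalues below $1/d$ raised to $1/d$. For $v\in W^\perp$ we have $\Gamma_j[v]\le KS[v]$ and $|v|^2\le dS[v]$. Also,
$$P_W+S\preceq(1+2/K)Q_j+I/d,\qquad I/d\preceq(\log d)Q_j .$$
Lemma A.1(b), (1) and (4) now give, for $v\in W^\perp$,
$$J(P_W+S)[v]\le\ell J(Q_j)[v]+2\vartheta|v|^2\le\Big(\frac{\ell d^{\varepsilon/2}}b+2\vartheta\Big)dS[v]\le\frac{d^\varepsilon}b\,dS[v].\qquad\blacksquare$$

### A.2 Proof of Proposition 3.3

Choose latent coordinates such that $\Theta=[\Theta_1,\Theta_2]$, the columns of $\Theta_1$ span $\Theta W$, and $S$ is diagonal. We regard $S$ as a matrix on $W^\perp\cong\mathbb R^{r'}$. If $r'=0$, only Step 1 below is needed. Put
$$n=\lfloor Nd^{-\varepsilon}\rfloor,\qquad\eta=\frac{m\log^2d}{d}.$$
The symbol $\lesssim$ hides a factor $(m\log d)^{O(1)}$. We choose $\delta\le1/3$ so small that each of the finitely many hidden factors is at most $d^{\varepsilon/4}$.

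**Step 1: reduction to a hidden Markov chain.** We construct orthonormal $m$-frames $F_t\perp\Theta_1$ such that $[\Theta_1,F_t]$ spans the columns of $U_t$. Let $o_t=(z_t',z_t'',u_t,y_t)$ be the view through $[\Theta_1,F_t]$. The *history* at time $t$ consists of the seed, the coordinates of $U_0$ in $[\Theta_1,F_0]$, and $o_0,\dots,o_{t-1}$. We arrange that it determines the coordinates of $U_t$ in $[\Theta_1,F_t]$.

Choose any valid $F_0$, and apply to both $U_0$ and $F_0$ an independent Haar rotation that fixes $\Theta_1$. This preserves the law of $U_0$. It makes $F_0$ uniform and independent of the initial history.

Next write $x_t=\Theta_1z_t'+F_tz_t''+\sqrt{u_t}\,\hat x_t$. The history at time $t+1$ determines everything the head has seen. It therefore determines the coordinates of $U_{t+1}$ in $[\Theta_1,F_t,\hat x_t]$. The last $m+1$ rows of this coordinate matrix have rank at most $m$. So we may set $F_{t+1}=[F_t,\hat x_t]\Psi_t$, where $\Psi_t\in\mathbb R^{(m+1)\times m}$ has orthonormal columns and is determined by that history.

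Put $A_t=F_t^\top\Theta_2$ and $\xi_t=\Theta_2^\top\hat x_t$. Then $A_t$ solves the recursion
$$X_{t+1}=\Psi_t^\top\begin{bmatrix}X_t\\ p_t^\top\end{bmatrix} \tag{6}$$
with inputs $p_t=\xi_t$. By induction, every solution of (6) satisfies
$$X_t^\top X_t\preceq X_0^\top X_0+\sum_{i<t}p_ip_i^\top,\qquad X_t=\Phi_tX_0+\sum_{i<t}c_{i,t}\,p_i^\top. \tag{7}$$
The coefficients are determined by the history and obey $\Phi_t\Phi_t^\top+\sum_ic_{i,t}c_{i,t}^\top=I_m$.

Given the past, the law of $(o_t,\xi_t)$ depends only on $A=A_t$. Indeed, under $P_0$ the view has a fixed law $\pi$. Independently of the view, $\xi=G\omega$, where $G=(I-A^\top A)^{1/2}$ and $\omega$ consists of $r'$ coordinates of a uniform unit vector in dimension $d-m-\dim W$. The task multiplies this law by $L(z',A^\top z''+\sqrt u\,\xi,y)$.

Write $\Pi_A$ for the average over $\omega$, so that
$$\Pi_Af(o)=\mathbb E_\omega f(z',A^\top z''+\sqrt u\,G\omega,y). \tag{8}$$
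This is $\Pi_V$ for $V=\mathrm{span}[\Theta_1,F_t]$, whose overlap is $P_W\oplus A^\top A$. The view has density $\Lambda_A=\Pi_AL\in[1/\beta,\beta]$ relative to $\pi$.

Given the view, $\xi$ has density at most $\beta^2$ relative to the law of $G\omega$. It is therefore sub-Gaussian with norm $O(d^{-1/2})$. In particular, its conditional mean $\mu_A(o)=\Pi_A[\xi L]/\Lambda_A$ satisfies $|\mu_A|=O(d^{-1/2})$.

**Step 2: three estimates.** Consider the convex set
$$\Omega=\{A:A^\top A\preceq d^{-\varepsilon/2}S+2\eta I\}.$$
We claim that for $v\in W^\perp$ and $A,A'\in\Omega$ with $\|A-A'\|_F^2\le\eta$,
$$\|v^\top\mu_A\|^2\lesssim\frac{S[v]}N,\qquad\|\Lambda_A-\Lambda_{A'}\|^2\lesssim\frac{d\eta}N,\qquad\|\mu_A-\mu_{A'}\|^2\lesssim\frac\eta N. \tag{9}$$

Let $Q=P_W+S$, so that $Q\succeq I/d$. For $A\in\Omega$ we have $P_W\oplus A^\top A\preceq Q+2\eta I$. Parts (a) and (b) of Lemma A.1, with $M=2d\eta$, give $\|\Pi_Af\|^2\lesssim\mathcal N_Q(f)+\vartheta$ for polynomials $f$ of degree at most $K$ and norm $O(1)$. The barrier inequality then yields
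$$\|\Pi_A\partial_v\bar L\|^2\lesssim\frac dNS[v]. \tag{10}$$
Let $i,l$ be coordinates of $W^\perp$. Partial derivatives commute, so we may assume $S_{ii}\le S_{ll}$. By Lemma A.1(c),
$$\|\Pi_A\partial_l\partial_i\bar L\|^2\lesssim\frac K{S_{ll}}\,\mathcal N_Q(\partial_i\bar L)+\vartheta\lesssim\frac dN. \tag{11}$$

We next differentiate (8) along a segment in $\Omega$ with velocity $\dot A$. Let $f$ have degree less than $K$. Regard $\zeta=\sqrt u\,\omega$ as $r'$ coordinates of $P_{V^\perp}x$. Lemma A.2 gives $\Pi_A[\zeta f]=G\,\mathcal A\Pi_A\nabla_2f$, where $\nabla_2$ is the gradient along $W^\perp$. Applying this to each $\partial_if$, the derivative of $\Pi_Af$ equals
$$\sum_{a,i}\dot A_{ai}\,z''_a\,\Pi_A\partial_if+\sum_{i,l}(\dot GG)_{il}\,\mathcal A\Pi_A\partial_l\partial_if .$$
The matrices $\dot GG$ and $-\dot A^\top A$ have the same symmetric part, and $\sum_lA_{al}\Pi_A\partial_l=\partial_{z''_a}\Pi_A$. So the derivative is
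$$\sum_{a,i}\dot A_{ai}\,(z''_a-\mathcal A\partial_{z''_a})\,\Pi_A\partial_if .$$
Integrating and using (2), we obtain
$$\|\Pi_Af-\Pi_{A'}f\|^2\lesssim\eta\max_i\sup_{A''\in\Omega}\|\Pi_{A''}\partial_if\|^2. \tag{12}$$
Taking $f=\bar L$ and using (10) proves the second estimate in (9).

For the other two estimates, Lemma A.2 gives
$$\Pi_A[\xi\bar L]=u^{-1/2}(I-A^\top A)\,\mathcal A\Pi_A\nabla_2\bar L. \tag{13}$$
Since $|\xi|\le1$, replacing $\bar L$ by $L$ changes the left side negligibly in $L^2$. The event $u<d/4$ has exponentially small probability and $|\mu_A|\le1$, so we may ignore it.

By (10) and (13),
$$\|v^\top\mu_A\|^2\lesssim S[(I-A^\top A)v]/N+\vartheta|v|^2 .$$
Moreover, $S[A^\top Av]\le|Av|^2\le(1+2d\eta)S[v]$ and $\vartheta|v|^2\le S[v]/N$. This proves the first estimate.

Applying (12) to $f=\partial_l\bar L$ and using (10), (11) and (13) gives $\|\Pi_A[\xi L]-\Pi_{A'}[\xi L]\|^2\lesssim\eta/N$. Finally,
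$$|\mu_A-\mu_{A'}|\le\beta\,\big|\Pi_A[\xi L]-\Pi_{A'}[\xi L]\big|+\beta\,|\mu_{A'}|\,|\Lambda_A-\Lambda_{A'}| .$$
Since $|\mu_{A'}|=O(d^{-1/2})$, the third estimate follows.

**Step 3: a prediction computed from the history.** Let $D_t$ solve (6) with $D_0=0$ and inputs $\mu_{D_t}(o_t)$. If $D_t\notin\Omega$, interpret $\mu_{D_t}$ and $\Lambda_{D_t}$ as $\mu_0$ and $\Lambda_0$. The history determines $D_t$. By linearity,
$$A_t-D_t=\Phi_tA_0+Y_t+Z_t,$$
where $Y_t$ and $Z_t$ solve (6) from zero, with inputs $\mu_{A_t}(o_t)-\mu_{D_t}(o_t)$ and $\xi_t-\mu_{A_t}(o_t)$ respectively.

Let $\tau$ be the first time at which one of the conditions
$$D_t^\top D_t\preceq\tfrac12d^{-\varepsilon/2}S,\qquad\|A_t-D_t\|_F^2\le\eta \tag{14}$$
fails, and let $\tau'=\min(\tau,n)$. Before time $\tau$, both $A_t$ and $D_t$ lie in $\Omega$. The conditional density of $o_t$ is at most $\beta$, so (7) and (9) give
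$$\mathbb E\operatorname{tr}(S^{-1}D_{\tau'}^\top D_{\tau'})\lesssim\frac nN\le d^{-\varepsilon},\qquad\mathbb E\|Y_{\tau'}\|_F^2\lesssim d^{-\varepsilon}\eta .$$
Also $\mathbb E\|A_0\|_F^2\le2mr/d=o(\eta)$. By Markov's inequality, with probability $1-o(1)$ the first condition in (14) holds at $\tau'$, and both $\|Y_{\tau'}\|_F^2$ and $\|\Phi_{\tau'}A_0\|_F^2$ are at most $\eta/9$.

**Step 4: the noise.** The weights $c_{i,t}$ in $Z_t$ depend on later views, so a martingale bound does not apply directly. Let $\mathbb P$ be the law of the chain. Define $\mathbb P'$ in the same way, except that $o_t$ is drawn from $\Lambda_{D_t}\pi$ instead of $\Lambda_{A_t}\pi$. The conditional law of $\xi_t$ given $(A_t,o_t)$ is unchanged.

Under $\mathbb P'$, the history evolves without reference to $A_0$ or to the $\xi_t$. Conditionally on the entire history, the weights are thus fixed, and the vectors $\xi_t-\mu_{A_t}(o_t)$ are martingale differences with sub-Gaussian norm $O(d^{-1/2})$. In each entry of $Z_t$ the squared weights sum to at most $1$. Azuma's inequality and a union bound give
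$$\mathbb P'\Big(\max_{t\le n}\|Z_t\|_F^2>\eta/9\Big)\le2nmr\,e^{-c\log^2d}=o(1)$$
for a constant $c>0$.

Now compare the laws of the paths stopped at $\tau'$. By the chain rule, the bound $\mathrm{KL}\le\chi^2$ and (9),
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\beta\,\mathbb E\sum_{t<\tau'}\|\Lambda_{A_t}-\Lambda_{D_t}\|^2\lesssim\frac{n\,d\eta}N\lesssim d^{-\varepsilon}.$$
The stopped path determines $Z_{\tau'}$. Pinsker's inequality therefore gives $\|Z_{\tau'}\|_F^2\le\eta/9$ with $\mathbb P$-probability $1-o(1)$.

Combining Steps 3 and 4, both conditions in (14) hold at $\tau'$, so $\tau>n$. Hence $A_t\in\Omega$ for all $t\le n$, and $\|F_t^\top\Theta\|^2\le d^{-\varepsilon/2}+2\eta=o(1)$. $\blacksquare$

### A.3 Proof of Theorem 2.1

Apply both propositions with $\varepsilon/2$ and $\kappa+1$ in place of $\varepsilon$ and $\kappa$. Proposition 3.2 supplies an $nd^{\varepsilon/2}$-barrier $(W,S)$. It is independent of the target's run, so we may condition on it and apply Proposition 3.3 up to time $n$.

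Let $L_W(z',y)$ be the average of $L(z',s'',y)$ over a standard Gaussian $s''$. This is the density of $(\Theta_1^\top x,y)$ relative to its law under $P_0$. Let $\mathrm{err}_W$ be the least error of any classifier that reads only $\Theta_1^\top x$.

**The target sees only $W$.** In (8), we have $A^\top z''\to0$ and $u/d\to1$ in $\pi$-probability, and $G\to I$, uniformly over $A\in\Omega$. The density of $\sqrt d\,\omega$ converges in $L^1$ to the standard Gaussian density. Since $L$ is bounded, $\mathbb E_\pi|\Lambda_A-L_W|=o(1)$.

So the view of a test example is within $o(1)$ in total variation of $L_W\pi$. Under the latter law, $(z'',u)$ is independent of $(z',y)$. The target's prediction is a function of $(z',z'',u)$. Hence $\mathrm{err}_t\ge\mathrm{err}_W-o(1)$ for all $t\le n$.

**The weak model sees all of $W$.** Let $V=V_j$ be the space from Proposition 3.2, and put
$$Q_W=\Theta_1^\top P_V\Theta_1\succeq(1-1/K)I,\qquad\hat z=Q_W^{-1/2}\Theta_1^\top P_Vx .$$
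The vector $\hat z$ is a linear function of $F_{\rm w}^\top x$. Under $P_0$ it is standard Gaussian. Since $W$ is invariant under $Q(V)$, its covariance with $(\Theta_1^\top x,\Theta_2^\top x)$ is $(Q_W^{1/2},0)$.

The density of $(\hat z,y)$ is therefore obtained from $L_W$ by applying $(Q_W^{1/2})^{\otimes k}$ to the $k$-th Hermite tensor. This operator is within $k/K$ of the identity. By (A2), the two densities differ by $O(1/K)$ in $L^2$. So $(\hat z,y)$ and $(\Theta_1^\top x,y)$ have laws within $o(1)$ in total variation. This proves part 1.

For part 2, write $U_t^\top x=C'z'+C''z''$. Under $L_W\pi$, the vector $z''$ is independent of $(z',y)$, so some fixed value of $z''$ gives error at most the average error. Use this value to define the bias, and replace $z'$ by $\hat z$.

**The readout.** Let $\Lambda$ be the density of $(F_{\rm w}^\top x,y)$ relative to its law under $P_0$. It satisfies (A1)–(A2), because its Hermite tensors are $(F_{\rm w}^\top\Theta)^{\otimes k}T_k$. The gradient step produces a positive multiple of $\hat\Lambda$, the estimate of $\Lambda$ that uses empirical Hermite coefficients up to degree $k_0$. Each coefficient has variance at most $\beta/n_0$, so
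$$\mathbb E\|\hat\Lambda-\Lambda\|^2\le\sum_{k>k_0}\beta e^{-k/\beta}+\frac{\beta|\mathcal Y|(k_0+1)^{r(R+1)}}{n_0}.$$
The accuracy of a classifier $h$ is $\mathbb E_{P_0}[\Lambda\,\mathbf 1\{h=y\}]$. Hence $\arg\max_y\hat\Lambda$ is within $2\|\hat\Lambda-\Lambda\|$ of the best classifier on $F_{\rm w}^\top x$. Choose $k_0$ and then $n_0$ large, and apply Markov's inequality and part 1. $\blacksquare$

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** We use the following result of van den Dries (1986). Suppose that a real function of $h>0$ is first-order definable from the field operations, the order, and analytic functions restricted to compact boxes. Then, as $h\to0$, it is either eventually zero or asymptotic to $ch^\gamma$ with $c\ne0$ and $\gamma\in\mathbb Q$.

Put $h=1/d$. By (A2), the series for $J(Q)$ converges locally uniformly for complex $Q,h$ with $\|Q\|<e^{1/\beta}$ and $|h|<1/r$. So $J$ is analytic near the compact set $\{0\preceq Q\preceq I\}\times[0,1/(2r)]$. Definition 3.1 is a first-order condition on $(P_W,S,N,h)$. Thus $1/N_i$ is a definable function of $h$, which gives the exponents. They are nondecreasing by definition. They are at least $1$ because $(\{0\},I)$ is a $cd$-barrier for some $c>0$.

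If $\gamma<\gamma_i$, there is a $d^{\gamma+\varepsilon}$-barrier with $\dim W<i$ for some $\varepsilon>0$. Proposition 3.3 gives $Q(\mathrm{span}\,U_t)\preceq P_W+o(1)I$, which proves part 1.

If $\gamma>\gamma_i$, apply Proposition 3.2 with $\varepsilon<\gamma-\gamma_i$. The resulting barrier must have $\dim W\ge i$, so $\lambda_i(V_R)\ge1-1/K$. $\blacksquare$

**Proof of Corollary 4.2.** Identify a symmetric $k$-tensor $T$ with the polynomial $\langle T,t^{\otimes k}\rangle$. Then $\operatorname{Tr}$ is a multiple of the Laplacian. Below, $c$ and $C$ are positive constants that depend on the task.

(a) Each tensor of $L-1$ is odd in every variable, and so are its traces. Every nonzero trace therefore has degree at least $k$. Hence $J(qI)\preceq Cq^{k-1}I$ for $q\le1$, and $(\{0\},I/d)$ is a $cd^{k-1}$-barrier.

Conversely, take an $N$-barrier with $W\ne\mathbb R^k$. Let $q\ge1/d$ be the least eigenvalue of $S$ on $W^\perp$, with unit eigenvector $v$. Then $P_W+S\succeq qI$. The tensor $T_k$ is a nonzero multiple of $t_1\cdots t_k$, so $\|T_k\cdot v\|\ge c$ and $J(P_W+S)[v]\ge cq^{k-1}$. Thus $N\le Cdq^{2-k}\le Cd^{k-1}$.

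(b) The Hermite tensors of a function $f$ are given by
$$\mathbb E[f(s)e^{\langle t,s\rangle-|t|^2/2}]=\sum_k\frac{\langle T_k,t^{\otimes k}\rangle}{\sqrt{k!}}.$$
For the two summands in $L$, Gaussian integration gives nonzero multiples of
$$\mathrm{Re}(t_1+\mathrm it_2)^{a+1}e^{-|t|^2/4}\qquad\text{and}\qquad t_1^{2j+1}e^{-t_1^2/4}.$$
So $\|T_k\|\le\mathrm{poly}(k)2^{-k/2}$, and (A2) holds. Both summands are bounded, which gives (A1). They occupy even and odd degrees respectively, so their contributions to $J$ add.

Let $q=d^{-j/a}\in[1/d,d^{-1/2}]$. Every nonzero trace of the even part is a multiple of $|t|^{2i}\,\mathrm{Re}(t_1+\mathrm it_2)^{a+1}$ for some $i\ge0$. This part therefore contributes at most $Cq^aI$ to $J(qI)$. In the odd part, each weight $d^{-i}q^{k-1-2i}$ is at most $d^{-(k-1)/2}\le d^{-j}$. So $J(qI)\preceq Cd^{-j}I$, and $(\{0\},qI)$ is a $cd^{j+1-j/a}$-barrier.

Conversely, consider an $N$-barrier with $W\neq\mathbb R^2$, and identify $\mathbb R^2$ with $\mathbb C$. The tensor $T_{a+1}$, evaluated on $a+1$ vectors, is a multiple of the real part of their product. Let $P_W+S$ have eigenvalues $\lambda\ge\lambda'$, with unit eigenvectors $w$ and $\mathrm iw$, and write $J=J(P_W+S)$.

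- Suppose $W=\{0\}$. The fully traced odd term gives $J[e_1]\ge cd^{-j}$. The leading even term gives $J[v]\ge c\lambda^a(\mathrm{Re}\,vw^a)^2$, which is $c\lambda^a$ for a suitable unit $v$. Hence $N\le Cd\lambda/\max(d^{-j},\lambda^a)\le Cd^{j+1-j/a}$.
- Suppose $W=\mathrm{span}(w)$, so that $\lambda=1$. Then $J[\mathrm iw]\ge c(\mathrm{Im}\,w^{a+1})^2+c\lambda'(\mathrm{Re}\,w^{a+1})^2\ge c\lambda'$. Hence $N\le Cd$.

This determines both exponents. The statements about test error follow from Section A.3, with $W=\{0\}$ below the exponent and $W=\mathbb R^r$ above it. $\blacksquare$

### A.5 Auxiliary Lemmas

**Lemma A.1.** *Let $f(s,y)$ be a polynomial in $s$ of degree at most $K$ with $\|f\|=O(1)$. Let $0\preceq Q,Q'\preceq I$ and $l_0=\lceil2\kappa+6\rceil$.*

*(a) If $Q=Q(V)$ and $\dim V\le d/2$, then $\|\Pi_Vf\|^2\le\ell\,\mathcal N_Q(f)+\vartheta$ and $\mathcal N_Q(f)\le\ell\|\Pi_Vf\|^2+\vartheta$.*

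*(b) Suppose $Q'\preceq(1+2/K)Q+qI$, where $q\le d^{-1/2}$ and $qI\preceq MQ$ for some $M\ge1$. Then $\mathcal N_{Q'}(f)\le\ell M^{l_0}\mathcal N_Q(f)+\vartheta$.*

*(c) If $w$ is a unit eigenvector of $Q$ with eigenvalue $\lambda$, then $\lambda\,\mathcal N_Q(\partial_wf)\le K\mathcal N_Q(f)$.*

*Proof.* Rotations preserve Hermite degree, so all the quantities split over degrees and labels. It suffices to treat $f=\langle T,H_k\rangle$ with error terms $o(\vartheta)\|T\|^2$.

(a) Let $d'=\dim V^\perp$, let $O$ be a Haar orthogonal map of $V^\perp$, and put $\Xi=P_{V^\perp}\Theta$. The covariance formula for Hermite tensors gives
$$\|\Pi_Vf\|^2=\langle f,\Pi_Vf\rangle=\mathbb E_O\langle T,(Q+\Xi^\top O\,\Xi)^{\otimes k}T\rangle .$$
On symmetric tensors over $V^\perp$, the operator $\mathbb E\,O^{\otimes i}$ vanishes for odd $i$. For $i=2j$, it projects onto the symmetrization of $I^{\otimes j}$. That tensor has squared norm $1/c_j$, where
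$$c_j=\frac{(2j-1)!!}{d'(d'+2)\cdots(d'+2j-2)}.$$
Write $\operatorname{Tr}_X$ for the contraction of two indices against a matrix $X$. Since $\Xi^\top\Xi=I-Q$, expanding the tensor power gives
$$\|\Pi_Vf\|^2=\sum_{j\le k/2}\binom k{2j}c_j\,|\operatorname{Tr}_{I-Q}^jT|_Q^2 .$$
The coefficient $\binom k{2j}c_j$ lies between $(2d)^{-j}$ and $(2K^3/d)^j$. Each contraction increases the norm by a factor of at most $\sqrt r$. So the terms with $j>l_0$ total $o(\vartheta)\|T\|^2$, both here and in $\mathcal N_Q(f)$.

For the other terms, note that the contractions commute, that $\operatorname{Tr}=\operatorname{Tr}_{I-Q}+\operatorname{Tr}_Q$, and that $|\operatorname{Tr}_QT'|_Q\le\sqrt r\,|T'|_Q$ for every symmetric $T'$. For $j\le l_0$, the binomial theorem gives
$$|\operatorname{Tr}_{I-Q}^jT|_Q^2\le O(1)\sum_{i\le j}|\operatorname{Tr}^iT|_Q^2,$$
and the same inequality with $\operatorname{Tr}$ and $\operatorname{Tr}_{I-Q}$ exchanged. Since $d^{-j}\le d^{-i}$, both claims follow.

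(b) Tensor products preserve the order on positive semidefinite matrices. So $Q'^{\otimes i}\preceq((1+2/K)Q+qI)^{\otimes i}$ for $i\le K$. In the expansion of the right side, at most $K^l$ terms have exactly $l$ factors $qI$. Each is at most $e^2M^lQ^{\otimes i}$, and also at most $e^2q^lI$. Use the first bound for $l\le l_0$ and the second for $l>l_0$. This gives $Q'^{\otimes i}\preceq\ell M^{l_0}Q^{\otimes i}+o(\vartheta)I$. Now use $\mathcal N_I(f)\le2\|f\|^2$.

(c) The tensor of $\partial_wf$ is $\sqrt k\,T\cdot w$, and $\lambda|T'\cdot w|_Q^2\le|T'|_Q^2$ for every symmetric $T'$. Apply this to $T'=\operatorname{Tr}^jT$. $\blacksquare$

**Lemma A.2.** *Let $\dim V\le d/2$. There is a linear operator $\mathcal A$ on $\mathcal P$, depending only on $d$ and $\dim V$, with $\|\mathcal A\|,\|\mathcal A^{-1}\|\le2$, such that*
$$\Pi_V[\langle w,x\rangle f]=\mathcal A\,\Pi_V[\langle w,\nabla_xf\rangle]$$
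*for all $w\in V^\perp$ and all polynomials $f(x,y)$ of degree less than $K$ in $x$.*

*Proof.* Let $d'=\dim V^\perp$. For $g\in\mathcal P$, Gaussian integration by parts and (2) give
$$\|\sqrt u\,g\|^2=d'\|g\|^2+2\,\mathbb E_{P_0}[g\langle P_{V^\perp}x,\nabla g\rangle]\ge d'\|g\|^2-2\sqrt K\,\|\sqrt u\,g\|\,\|g\| .$$
For large $d$, this implies $\|\sqrt u\,g\|^2\ge d'\|g\|^2/4$. Applying this inequality to $\partial_ug$, we get
$$d'\|\partial_ug\|^2\le4\|\sqrt u\,\partial_ug\|^2=\|P_{V^\perp}\nabla g\|^2\le K\|g\|^2 .$$
So $\partial_u$ has norm $o(1)$ on $\mathcal P$.

Integration by parts along $w$ gives, for every $g\in\mathcal P$,
$$\big\langle\Pi_V[\langle w,x\rangle f],\,g-2\partial_ug\big\rangle=\big\langle\Pi_V[\langle w,\nabla_xf\rangle],\,g\big\rangle .$$
Both conditional expectations lie in $\mathcal P$. Take $\mathcal A$ to be the inverse of the adjoint of $I-2\partial_u$ on $\mathcal P$. $\blacksquare$
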